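\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]

\begin{document}

\title{A Short Proof of Asymptotic Normality for\\ Linear Multivariate Count Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider the linear multivariate Poisson autoregression with strictly positive
parameters $d$, $A$ and $B$. The main theorem of Doukhan, Fokianos, St{\o}ve and
Tj{\o}stheim states that, if $\|A+B\|_2<1$, the quasi-score equation has a locally unique
root which is strongly consistent and asymptotically normal. We give a short,
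self-contained proof. It applies to every copula and every starting value, and $A+B$ need
only have spectral radius below one. The statement presupposes that the limiting Hessian is
invertible; we show that this can fail and determine exactly when it holds. The proof uses
the fact that the intensity is a power series in the parameters with nonnegative
coefficients. Jensen's inequality then bounds all the required derivatives of the
likelihood in terms of the mean of the process. No perturbation, Markov chain theory, higher
moments or derivative recursions are needed. As a complement we treat the log-linear model
with $\|A\|_2+\|B\|_2<1$ and invertible limiting Hessian, when either the data are
stationary and ergodic or the copula has full support.
\end{abstract}

\noindent
\textbf{Keywords:} copula, coupling, ergodicity, identifiability, power series,
quasi-likelihood, stationarity.

\section{Introduction}

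Vectors of counts are recorded over time in epidemiology, finance and marketing; see
Fokianos (2021) for a review. A basic observation driven model for such data is that of
Doukhan, Fokianos, St{\o}ve and Tj{\o}stheim (2017), cited below as DFST. Each count is
conditionally Poisson, the vector of intensities follows the recursion
$\lambda_t=d+A\lambda_{t-1}+BY_{t-1}$, and a copula links the components. The main result of
DFST, their Theorem 4.1, gives the large sample behavior of the quasi maximum likelihood
estimator (QMLE) of $(d,A,B)$.

The literature offers two routes to this result. The first, taken by DFST, is the
perturbation method of Fokianos, Rahbek and Tj{\o}stheim (2009). Noise is added to the
intensity to make it an irreducible Markov chain, and a drift condition gives geometric
ergodicity and moments of all orders. The score, the information matrix, the Hessian and the
third derivatives are then compared, one at a time, with their unperturbed versions.

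The second route, the shortest we know, avoids perturbation. Debaly and Truquet (2019,
Thm.~4) obtain a stationary solution under the spectral radius condition $\rho(A+B)<1$ from
the theorem of Wu and Shao (2004) on iterated random maps. They obtain its higher moments
from a drift argument and an inequality for Poisson moments. One can then turn to general
quasi-likelihood theory, as in Ahmad and Francq (2016), Debaly and Truquet (2021) or
Armillotta (2023); see also Lee, Kim and Kim (2023). Its hypotheses remain to be checked for
the model at hand. They include identifiability, which is used in a separate proof of
consistency, and the integrability of suprema of several products of counts and derivatives
of the intensity.

Our aim is to replace both the moment theory and these verifications by one deterministic
inequality. Each intensity, as a function $f$ of the parameter, is a power series with
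nonnegative coefficients. For any such series, the first three derivatives of $f$ and of
$f(\theta_0)\log f$ near the true value $\theta_0$ are at most a fixed multiple of
$f(\bar\theta)$, where $\bar\theta$ is slightly larger than $\theta_0$
(Lemma~\ref{lem:series}). Since $f(\bar\theta)$ is \emph{linear} in the past counts, it is
integrable as soon as the counts have a finite mean. Our results are the following.
\begin{enumerate}
\item We prove Theorem 4.1 of DFST for strictly positive parameters with $\rho(A+B)<1$,
whenever the inverse Hessian in its statement exists. The only results quoted, beyond basic
measure theory, are the ergodic theorem and the central limit theorem for stationary
martingale differences.
\item We characterize the existence of that inverse. When it does not exist the parameter is
not identified, so the proviso cannot be removed.
\item We deduce the same conclusions for the log-linear model with $\|A\|_2+\|B\|_2<1$ and
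invertible limiting Hessian. Here we assume that the data are stationary and ergodic, or
else that the zero vector is always a possible count. This complement does use higher
moments.
\end{enumerate}

Several ingredients are borrowed. The monotone construction of the stationary solution goes
back to Loynes (1962) and was used for univariate counts by Aknouche and Francq (2021). The
componentwise contraction by $A+B$ is that of Debaly and Truquet (2019). Starting values are
handled as in Straumann and Mikosch (2006), and the last step is Cram\'er's classical
argument, in the form given by Jensen and Rahbek (2004). That positivity can take the place
of moments is known from GARCH theory, where Berkes, Horv\'ath and Kokoszka (2003) and
Francq and Zako\"{\i}an (2004) bound logarithmic derivatives of the volatility through
explicit expansions. Lemma~\ref{lem:series} needs no expansion and is insensitive to the
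matrix structure. It rests on the familiar log-convexity of generating functions, but we
have not seen it used for this purpose.

Section~\ref{sec:models} describes the models, Section~\ref{sec:erg} their stationary
solutions, and Section~\ref{sec:qmle} the limit theory. A discussion follows, and the proofs
are collected in the appendix. The whole proof of the main theorem is in Sections A-1 to A-5.

\section{Model Assumptions}
\label{sec:models}

Let $\{N_t,\ t\in\mathbb{Z}\}$ be independent copies of a $p$-variate process $N$ whose
components are Poisson processes of unit rate. Write
$N_t(\lambda)=(N_{i,t}(\lambda_i))_{i\le p}$. The dependence between the components is
arbitrary. In the construction of DFST, the $l$th waiting time of component $i$ is
$-\log U_{i,l}$, where $U_1,U_2,\ldots$ are independent draws from a copula. The linear
model is
\begin{equation}
Y_t=N_t(\lambda_t),\qquad \lambda_t=d+A\lambda_{t-1}+BY_{t-1},
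\label{linear}
\end{equation}
where, as in DFST, all entries of the vector $d$ and the $p\times p$ matrices $A$ and $B$
are positive. The log-linear model is
\begin{equation}
Y_t=N_t(e^{\nu_t}),\qquad \nu_t=d+A\nu_{t-1}+B\log(1+Y_{t-1}),
\label{loglinear}
\end{equation}
with no sign constraints. Functions, absolute values and inequalities act on vectors
componentwise. We write $\|\cdot\|$ for the Euclidean norm and the matrix norm $\|\cdot\|_2$
that it induces, and $C$ for a constant whose value may change.

The starting value, $\lambda_0\ge0$ or $\nu_0$, is independent of $\{N_t\}$ and has any
distribution. This covers both a fixed and a stationary start. Let $\F_t$ be generated by
the starting value and $\{N_s,\ s\le t\}$. Given $\F_{t-1}$, the count $Y_{i,t}$ in
\eqref{linear} has mean and variance $\lambda_{i,t}$. Poisson paths are nondecreasing, so
for nonnegative $\F_{t-1}$-measurable vectors $x$ and $x'$,
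\begin{equation}
\E\bigl(|N_t(x)-N_t(x')|\bigm|\F_{t-1}\bigr)=|x-x'|.
\label{isometry}
\end{equation}

\section{Ergodicity and Stationarity}
\label{sec:erg}

\subsection{Linear Model}

We need only a stationary solution with finite mean which the observed counts eventually
join. Its existence is due to Debaly and Truquet (2019); the appendix gives a direct proof.

\begin{Proposition}
\label{prop:linear}
Suppose that $\rho(A+B)<1$. Then \eqref{linear} has a stationary and ergodic solution
$\{(Y_t^*,\lambda_t^*),\ t\in\mathbb{Z}\}$ with finite mean, in which $\lambda_t^*$ is a
fixed measurable function of $(N_{t-1},N_{t-2},\ldots)$. For every starting value, almost
surely, $\lambda_t-\lambda_t^*\to0$ and $Y_t=Y_t^*$ for all large $t$. In particular, the
stationary distribution is unique.
\end{Proposition}

Since $0\le A^j\le(A+B)^j$ entrywise, we also have $\rho(A)<1$. Iterating \eqref{linear},
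and noting that $A^k\lambda^*_{t-k}\to0$ in $L^1$, we obtain
\begin{equation}
\lambda_t^*=\sum_{j\ge0}A^j(d+BY^*_{t-1-j}).
\label{series}
\end{equation}

\subsection{Log-linear Model}

The next result is used only for Theorem~\ref{thm:loglinear}. A stationary solution of
\eqref{loglinear} means the Markov chain $\{\nu_t\}$, with its counts, run under an invariant
law and extended to $t\in\mathbb{Z}$; its past is then included in $\F_t$. For arbitrary
starting values we use the condition
\begin{equation}
P\bigl(N(\lambda)=0\bigr)>0\quad\text{for every }\lambda\in(0,\infty)^p .
\label{zero}
\end{equation}
It holds whenever $(1,\ldots,1)$ is in the support of the copula.

\begin{Proposition}
\label{prop:loglinear}
Suppose that $\|A\|+\|B\|<1$. Then \eqref{loglinear} has a stationary and ergodic solution,
and the counts of every stationary solution have moments of all orders. If \eqref{zero}
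also holds, then the stationary distribution is unique, and any two solutions driven by the
same $\{N_t\}$ almost surely have the same counts for all large $t$.
\end{Proposition}

The proof adapts the univariate argument of Douc, Doukhan and Moulines (2013).

\section{Quasi-Likelihood Inference}
\label{sec:qmle}

Let $\theta=(d^T,\vect^T(A),\vect^T(B))^T$. Suppose that $Y_1,\ldots,Y_n$ follow
\eqref{linear} with a true value $\theta_0$ that has positive entries and satisfies
$\rho(A_0+B_0)<1$. These assumptions are in force until we return to the log-linear model.
For $t\ge1$ put $\lambda_t(\theta)=d+A\lambda_{t-1}(\theta)+BY_{t-1}$. Any nonnegative
vectors that do not depend on $\theta$ may be used here for $\lambda_0(\theta)$ and $Y_0$.
The quasi log-likelihood is
\[
l_n(\theta)=\sum_{t=1}^n\ell_t(\theta),\qquad
\ell_t(\theta)=\sum_{i=1}^p\bigl(Y_{i,t}\log\lambda_{i,t}(\theta)-\lambda_{i,t}(\theta)\bigr),
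\]
and we set $S_n=\nabla l_n$ and $H_n=-\nabla^2l_n$.

Let $\{(Y_t^*,\lambda_t^*)\}$ be the stationary solution for $\theta_0$. Denote by
$\lambda_t^*(\theta)$ the right side of \eqref{series} as a function of $\theta$, with the
counts held fixed, so that $\lambda_t^*(\theta_0)=\lambda_t^*$. Define $\ell_t^*$ like
$\ell_t$, using $Y_t^*$ and $\lambda_t^*(\theta)$. The limiting matrices are
\begin{equation}
G=\E\bigl[J_t^TD_t^{-1}\Sigma_tD_t^{-1}J_t\bigr],\qquad
H=\E\bigl[J_t^TD_t^{-1}J_t\bigr],
\label{GH}
\end{equation}
where $J_t=\partial\lambda_t^*(\theta_0)/\partial\theta^T$,
$D_t=\operatorname{diag}(\lambda_t^*)$ and $\Sigma_t=\Var(Y_t^*\mid\F_{t-1})$.

Fix $r>1$ with $r^5\rho(A_0)<1$, and define
\[
K=\{\theta:\ \theta_0/r\le\theta\le r\theta_0\},\qquad
\bar\theta=r^5\theta_0,\qquad
\|g\|_K=\max_{1\le|\beta|\le3}\ \sup_{\theta\in K}|\partial^\beta g(\theta)|.
\]
Here $\beta$ is a multi-index and $|\beta|$ is the sum of its entries. By the choice of $r$,
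\begin{equation}
\E\lambda_t^*(\bar\theta)=r^5\sum_{j\ge0}(r^5A_0)^j(d_0+B_0\E Y_0^*)<\infty .
\label{mean}
\end{equation}
This is the only moment bound required, because of the following lemma.

\begin{Lemma}
\label{lem:series}
Let $f(\theta)=\sum_\alpha c_\alpha\theta^\alpha$ be a power series with all $c_\alpha\ge0$
and $0<f(\bar\theta)<\infty$. Then
\[
\|f\|_K+f(\theta_0)\,\|\log f\|_K\le Cf(\bar\theta),
\]
where $C$ depends only on $\theta_0$ and $r$.
\end{Lemma}

Each component of $\lambda_t^*(\theta)$ is such a series, and so is each entry of $A^j$,
$j\ge1$. These two cases give the next two lemmas.

\begin{Lemma}
\label{lem:score}
We have $\E\|\ell_t^*\|_K<\infty$ and $\E\nabla^2\ell_t^*(\theta_0)=-H$. The vectors
$s_t=\nabla\ell_t^*(\theta_0)$ are square integrable martingale differences with covariance
matrix $G$.
\end{Lemma}

\begin{Lemma}
\label{lem:start}
Almost surely, $\sum_{t\ge1}\|\ell_t-\ell_t^*\|_K<\infty$.
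\end{Lemma}

\begin{Theorem}
\label{thm:linear}
In model \eqref{linear}, with any starting value, suppose that $\theta_0$ has positive
entries, that $\rho(A_0+B_0)<1$, and that the matrix $H$ in \eqref{GH} is invertible. Then,
for every sufficiently small nonrandom $\delta>0$, the following holds. Almost surely, for
all large $n$, the equation $S_n(\theta)=0$ has exactly one solution $\widehat\theta$ in
$O(\theta_0)=\{\theta:\|\theta-\theta_0\|<\delta\}$. Moreover $\widehat\theta\to\theta_0$
almost surely, and
\[
\sqrt n\,(\widehat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,H^{-1}GH^{-1}).
\]
\end{Theorem}

\begin{Remark}
This contains Theorem 4.1 of DFST. Their condition $\|A_0+B_0\|<1$ implies
$\rho(A_0+B_0)<1$. They take $\theta_0$ in the interior of a compact parameter set, which
therefore contains $O(\theta_0)$ for small $\delta$. Their conclusion involves $H^{-1}$, and
their Lemma 4.3 asserts that $H$ is always positive definite. That assertion is not correct,
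as the next result shows.
\end{Remark}

\begin{Proposition}
\label{prop:H}
In model \eqref{linear}, let $\theta_0$ have positive entries, put $M=A_0+B_0$ and
$\Sigma=\E\Sigma_t$, and suppose that $\rho(M)<1$. Then $H$ is invertible if and only if
$\Sigma$ is invertible and
\[
\operatorname{rank}(B_0,MB_0,\ldots,M^{p-1}B_0)=p .
\]
Both conditions hold if the copula has full support and $B_0$ is invertible. If $H$ is
singular, every neighborhood of $\theta_0$ contains other parameter values with the same
stationary process.
\end{Proposition}

For example, let $p=2$ and let every entry of $A_0$ and $B_0$ be $1/5$. Then $\|M\|=4/5$,
but the rank is one, so $H$ is singular for every copula. The rank condition is Kalman's
controllability condition. For identifiability in univariate models see Douc, Roueff and Sim
(2019).

We turn to the log-linear model. Define $\nu_t(\theta)$ by the recursion in
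\eqref{loglinear}, from initial values that do not depend on $\theta$, and let
$\nu_t^*(\theta)=\sum_{j\ge0}A^j(d+B\log(1+Y^*_{t-1-j}))$. With
$\lambda_t(\theta)=e^{\nu_t(\theta)}$ and $\lambda_t^*(\theta)=e^{\nu_t^*(\theta)}$, the
definitions of $l_n$, $S_n$, $G$ and $H$ are unchanged.

\begin{Theorem}
\label{thm:loglinear}
In model \eqref{loglinear}, let $\|A_0\|+\|B_0\|<1$. Suppose either that the data come from
a stationary and ergodic solution, under which $G$ and $H$ are computed, or that
\eqref{zero} holds and the starting value is arbitrary. If $H$ is invertible, the
conclusions of Theorem~\ref{thm:linear} hold.
\end{Theorem}

\section{Discussion}

In the linear model, positivity does most of the work. It makes the recursion monotone,
which gives the stationary solution, and it makes the intensity a power series with
nonnegative coefficients, which gives the derivative bounds. The Poisson assumption enters
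the proof of Theorem~\ref{thm:linear} only through monotone paths and the conditional mean
and variance. Like the theorem of DFST, ours concerns the root of the score near an interior
true value. It makes no claim about the global maximizer of $l_n$ or about parameters with
zero entries.

DFST state their log-linear result (their Theorem 4.2, whose proof they omit) without
condition \eqref{zero}. Theorem~\ref{thm:loglinear} does not cover a nonstationary start
when \eqref{zero} fails. In that case we do not know whether the stationary distribution is
unique.

\section*{Appendix}
\renewcommand{\theequation}{A-\arabic{equation}}
\renewcommand{\thesubsection}{A-\arabic{subsection}}
\setcounter{equation}{0}
\setcounter{subsection}{0}

\subsection{Proof of Proposition \ref{prop:linear}}

Let $M=A+B$. For $t\in\mathbb{Z}$ define
\[
\lambda_t^{(0)}=0,\qquad
\lambda_t^{(k+1)}=d+A\lambda_{t-1}^{(k)}+BN_{t-1}(\lambda_{t-1}^{(k)}).
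\]
By induction, $\lambda_t^{(k)}$ is nondecreasing in $k$, is a fixed function of
$(N_{t-1},N_{t-2},\ldots)$, and has mean $\sum_{j<k}M^jd$. These means are bounded, so
$\lambda_t^{(k)}$ converges almost surely and in $L^1$ to a limit $\lambda_t^*$. By
\eqref{isometry}, $N_t(\lambda_t^{(k)})\to Y_t^*:=N_t(\lambda_t^*)$ in $L^1$. Hence the limit
solves \eqref{linear}. It is stationary and ergodic, being a fixed function of the shifts of
an i.i.d.\ sequence.

By conditioning, we may take $\lambda_0$ nonrandom. From \eqref{linear} and
\eqref{isometry},
\[
\E|Y_t-Y_t^*|=\E|\lambda_t-\lambda_t^*|\le M\,\E|\lambda_{t-1}-\lambda_{t-1}^*|
\le M^t\,\E|\lambda_0-\lambda_0^*| .
\]
The right side is summable, so both differences tend to zero almost surely. The first is
integer valued, and so it is eventually zero. \qed

\subsection{Proof of Lemma \ref{lem:series}}

The series converges absolutely on the box $\{|\theta|\le\bar\theta\}$, whose interior
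contains $K$, so it may be differentiated termwise on $K$. Fix $\theta\in K$ and
$1\le|\beta|\le3$, and put $q=f(r\theta)/f(\theta)\ge1$. The entries of $\theta$ are bounded
away from zero, so
\[
0\le\partial^\beta\theta^\alpha\le|\alpha|^3\theta^{\alpha-\beta}\le Cr^{|\alpha|}\theta^\alpha .
\]
Multiplying by $c_\alpha$ and summing gives
\[
0\le\partial^\beta f(\theta)\le Cf(r\theta)=Cqf(\theta).
\]
In particular $\|f\|_K\le Cf(\bar\theta)$. Next, $\partial^\beta\log f$ is a fixed linear
combination of products of at most three ratios $\partial^{\beta'}f/f$ with
$1\le|\beta'|\le3$. Hence $|\partial^\beta\log f(\theta)|\le Cq^3$. Also
$f(\theta_0)\le f(r\theta)=qf(\theta)$. Finally, $q$ is the mean of $r^{|\alpha|}$ under the
probability weights $c_\alpha\theta^\alpha/f(\theta)$, so Jensen's inequality gives
$q^4\le f(r^4\theta)/f(\theta)$. Therefore
\[
f(\theta_0)\,|\partial^\beta\log f(\theta)|\le Cq^4f(\theta)\le Cf(r^4\theta)\le Cf(\bar\theta),
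\]
as required. \qed

\subsection{Proof of Lemma \ref{lem:score}}

Write $f_i(\theta)=\lambda_{i,t}^*(\theta)$. This function is $\F_{t-1}$-measurable, and
$\E(Y_{i,t}^*\mid\F_{t-1})=f_i(\theta_0)$. Conditioning on $\F_{t-1}$, and then using
Lemma~\ref{lem:series} and \eqref{mean}, we get
\[
\E\|\ell_t^*\|_K\le\sum_i\E\bigl(f_i(\theta_0)\|\log f_i\|_K+\|f_i\|_K\bigr)
\le C\sum_i\E f_i(\bar\theta)<\infty .
\]
From now on all functions are evaluated at $\theta_0$. The same conditioning gives
\[
-\E\nabla^2\ell_t^*=\sum_i\E\bigl(\nabla^2f_i-f_i\nabla^2\log f_i\bigr)
=\sum_i\E\frac{\nabla f_i\nabla f_i^T}{f_i}=H,
\]
so $H$ is finite. The score is
$s_t=\sum_i(Y_{i,t}^*-f_i)\nabla f_i/f_i=J_t^TD_t^{-1}(Y_t^*-\lambda_t^*)$. As
$\Var(Y_{i,t}^*\mid\F_{t-1})=f_i$, the Cauchy--Schwarz inequality yields
\[
\E\|s_t\|^2\le p\sum_i\E\frac{\|\nabla f_i\|^2}{f_i}=p\tr H<\infty .
\]
Conditioning once more, $\E(s_t\mid\F_{t-1})=0$ and $\E s_ts_t^T=G$. \qed

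\subsection{Proof of Lemma \ref{lem:start}}

We argue on a fixed sample path outside a null set. All bounds are uniform on $K$, with
constants that may depend on the path. Choose $\tau\ge1$ such that $Y_t=Y_t^*$ for
$t\ge\tau$. Subtracting the two recursions gives
\begin{equation}
\lambda_t(\theta)-\lambda_t^*(\theta)
=A^{t-\tau}\bigl(\lambda_\tau(\theta)-\lambda_\tau^*(\theta)\bigr),\qquad t\ge\tau .
\label{forget}
\end{equation}
By Lemma~\ref{lem:series}, the entries of $A^j$ and their derivatives up to order three are
at most $C\|(r^5A_0)^j\|=O(\gamma^j)$ for some $\gamma<1$. So \eqref{forget} and its
derivatives up to order three are $O(\gamma^t)$. The difference
$1/\lambda_{i,t}(\theta)-1/\lambda_{i,t}^*(\theta)$ is also $O(\gamma^t)$, because both
intensity vectors are at least $d_0/r$.

Each derivative of $\ell_t^*$ of order one, two or three is a fixed polynomial in the counts
$Y_{i,t}^*$, the reciprocals $1/\lambda_{i,t}^*(\theta)$, and the derivatives of
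$\lambda_{i,t}^*(\theta)$ up to order three. These arguments are $O(t)$, by
Lemma~\ref{lem:series} and because the stationary integrable sequences $Y_t^*$ and
$\lambda_t^*(\bar\theta)$ are $O(t)$ by the ergodic theorem. Passing from $\ell_t^*$ to
$\ell_t$ changes each argument by $O(\gamma^t)$. Thus $\|\ell_t-\ell_t^*\|_K=O(t^k\gamma^t)$
for a fixed $k$, which is summable. \qed

\subsection{Proof of Theorem \ref{thm:linear}}

Lemmas \ref{lem:score} and \ref{lem:start} and the ergodic theorem show that, almost surely,
\[
\frac{S_n(\theta_0)}n\to0,\qquad
\varepsilon_n:=\Bigl\|\frac{H_n(\theta_0)}n-H\Bigr\|\to0,\qquad
\limsup_n\frac{\|l_n\|_K}n\le\E\|\ell_1^*\|_K .
\]
The last bound controls the third derivatives on the convex set $K$. So there is a nonrandom
$L$ such that, almost surely for all large $n$,
\begin{equation}
\|H_n(\theta)/n-H\|\le\varepsilon_n+L\|\theta-\theta_0\|,\qquad\theta\in K .
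\label{hessian}
\end{equation}
Let $2c>0$ be the smallest eigenvalue of $H$. Take any $\delta>0$ such that $L\delta<c$ and
the closure of $O(\theta_0)$ lies in $K$. For large $n$, all eigenvalues of $H_n(\theta)$ are
at least $cn$ on this closed ball. Hence $l_n$ is strictly concave there and has a unique
maximizer $\widehat\theta$ in it. By Taylor's formula,
\[
0\le l_n(\widehat\theta)-l_n(\theta_0)
\le\|S_n(\theta_0)\|\,\|\widehat\theta-\theta_0\|-\frac{cn}2\|\widehat\theta-\theta_0\|^2 .
\]
Thus $\|\widehat\theta-\theta_0\|\le2\|S_n(\theta_0)\|/(cn)\to0$ almost surely. In
particular $\widehat\theta$ is eventually an interior point, and so a root of $S_n$. By
strict concavity it is the only root in $O(\theta_0)$.

The equation $S_n(\widehat\theta)=0$ can be written as
\[
\frac{S_n(\theta_0)}{\sqrt n}
=\Bigl(\frac1n\int_0^1H_n\bigl(\theta_0+u(\widehat\theta-\theta_0)\bigr)\,du\Bigr)
\sqrt n\,(\widehat\theta-\theta_0).
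\]
The matrix in parentheses tends to $H$ by \eqref{hessian}. By Lemma~\ref{lem:start}, the
left side is $n^{-1/2}\sum_{t\le n}s_t+o(1)$ almost surely. For stationary ergodic
martingale differences with finite covariance matrix $G$, this normalized sum converges in
law to $\mathcal N(0,G)$ (Billingsley, 1961, with the Cram\'er--Wold device). Slutsky's
lemma finishes the proof. \qed

\subsection{Proof of Proposition \ref{prop:H}}

Let $v$ be a direction in the parameter space, with blocks $(\dot d,\dot A,\dot B)$. By
\eqref{GH}, $v^THv=0$ if and only if $J_tv=0$ almost surely. Differentiating the recursion
for $\lambda_t^*(\theta)$ gives
\[
J_{t+1}v=A_0J_tv+w_t,\qquad w_t=\dot d+\dot A\lambda_t^*+\dot BY_t^* .
\]
As $\{J_tv\}$ is stationary and $\rho(A_0)<1$, it vanishes if and only if $w_t=0$ almost
surely. In that case $(Y_t^*,\lambda_t^*)$ also solves \eqref{linear} with parameter
$\theta_0+uv$ for all small $u$, which proves the last assertion. Looking at the rows of
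$w_t$, we see that $H$ is singular exactly when the components of $(\lambda_t^*,Y_t^*)$
satisfy a nontrivial affine relation.

The martingale differences $\xi_t=Y_t^*-\lambda_t^*$ have the finite covariance matrix
$\Sigma$, and $\lambda_t^*=d_0+M\lambda_{t-1}^*+B_0\xi_{t-1}$. Iterating,
\[
\Gamma:=\Var(\lambda_t^*)=\sum_{j\ge0}M^jB_0\Sigma(M^jB_0)^T .
\]
Since $\lambda_t^*$ and $\xi_t$ are uncorrelated, $H$ is invertible if and only if $\Sigma$
and $\Gamma$ both are. When $\Sigma$ is invertible, $a^T\Gamma a=0$ means that
$a^TM^jB_0=0$ for all $j$. By the Cayley--Hamilton theorem it suffices to take $j<p$, which
gives the rank condition.

If the copula has full support and $\lambda>0$, then $N(\lambda)$ equals zero, and equals
each unit coordinate vector, with positive probability. Indeed, each of these events occurs
whenever $(U_1,U_2)$ lies in a suitable nonempty open set. Hence $\Sigma_t$ and $\Sigma$ are
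positive definite. \qed

\subsection{Proof of Proposition \ref{prop:loglinear}}

Fix $\kappa\in(0,1)$ with $\kappa\ge\|A\|+\|B\|$. Put
$\zeta_{i,t}=\log(1+Y_{i,t}e^{-\nu_{i,t}^+})$, where $x^+=\max(x,0)$. Then
$0\le\log(1+Y_t)\le\nu_t^++\zeta_t$, and so
\[
\|\nu_{t+1}\|\le\kappa\|\nu_t\|+\|d\|+\|\zeta_t\| .
\]
The $k$th moment of a Poisson variable with mean $\lambda$ is at most
$C_k\max(1,\lambda)^k$. By H\"older's inequality, for each $z>0$ the expectation
$\E e^{z\|\zeta_t\|}$ is therefore bounded uniformly in $t$ and in the starting value.
Iterate the last display and apply Jensen's inequality with the weights $(1-\kappa)\kappa^j$.
For $\nu_0=x$ this gives
\begin{equation}
\E e^{z\|\nu_t\|}\le C_z\exp(z\kappa^t\|x\|).
\label{expmoment}
\end{equation}
So the laws of $\nu_t$ are tight. The chain is Feller, because $N$ is almost surely
continuous at any given point. A Feller chain with tight laws has an invariant law
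(Krylov--Bogolyubov), and hence an ergodic one by ergodic decomposition. Now truncate both
sides of \eqref{expmoment} at a fixed level, integrate $x$ against any invariant law, let
$t\to\infty$, and remove the truncation. This gives $\E e^{z\|\nu_t^*\|}\le C_z$, so $Y_t^*$
has all moments.

Assume \eqref{zero}. Drive two chains $\nu_t$ and $\nu_t'$, started at $x$ and $x'$, by the
same $\{N_t\}$. Let $h(x,x')$ be the probability that their counts agree at all times. If
the counts agree before time $t$, then $\|\nu_t-\nu_t'\|\le\kappa^t\|x-x'\|$. By
\eqref{isometry}, the first disagreement occurs at time $t$ with probability at most
$p\kappa^t\|x-x'\|\,\E(e^{\|\nu_t\|}+e^{\|\nu_t'\|})$. Summing and using \eqref{expmoment},
\[
1-h(x,x')\le C_R\|x-x'\|\qquad\text{for }\|x\|,\|x'\|\le R .
\]
Let $R\ge\|d\|/(1-\kappa)$, so that a zero count maps the ball of radius $R$ into itself.
From this ball, both chains produce $k$ zero counts in a row with probability at least
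$P(N(e^R,\ldots,e^R)=0)^k>0$. They are then within $2R\kappa^k$ of each other. Taking $k$
large shows that $h$ is bounded away from zero on bounded sets.

By \eqref{expmoment} and Fatou's lemma, $\liminf_t(\|\nu_t\|+\|\nu_t'\|)<\infty$ almost
surely. Let $\mathcal E$ be the event that the counts eventually agree. Then
$P(\mathcal E\mid\F_{t-1})\ge h(\nu_t,\nu_t')$, which almost surely does not tend to zero.
But $P(\mathcal E\mid\F_{t-1})$ converges to the indicator of $\mathcal E$ by L\'evy's
zero--one law, so $P(\mathcal E)=1$. Random starting values are handled by conditioning. On
$\mathcal E$ we have $\nu_t-\nu_t'\to0$, so the invariant law is unique. \qed

\subsection{Proof of Theorem \ref{thm:loglinear}}

In both cases $Y_t=Y_t^*$ for all large $t$, where $\{Y_t^*\}$ is stationary and ergodic.
Section A-5 uses only the conclusions of Lemmas \ref{lem:score} and \ref{lem:start} on some
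compact convex neighborhood $K$ of $\theta_0$. Take for $K$ a closed ball on which
$\|A\|\le a<1$, and fix $\gamma\in(a,1)$. By the product rule, $A^j$ and its derivatives up
to order three are $O(\gamma^j)$ on $K$. So $\nu_t^*(\theta)$ and its derivatives up to order
three are bounded by
\[
W_t=C\sum_{j\ge0}\gamma^j\bigl(1+\|\log(1+Y_{t-1-j}^*)\|\bigr).
\]
Since $Y_t^*$ has all moments, Jensen's inequality gives $\E e^{zW_t}<\infty$ for all $z$.
Now $\ell_t^*(\theta)=\sum_i(Y_{i,t}^*\nu_{i,t}^*(\theta)-e^{\nu_{i,t}^*(\theta)})$, so
$\|\ell_t^*\|_K\le C(\|Y_t^*\|W_t+e^{4W_t})$, which is square integrable. The other claims of
Lemma~\ref{lem:score} follow by conditioning, as in Section A-3.

Identity \eqref{forget} holds with $\nu$ in place of $\lambda$. The derivatives of
$\ell_t^*$ of order one, two or three are fixed polynomials in $Y_{i,t}^*$,
$e^{\nu_{i,t}^*(\theta)}$ and the derivatives of $\nu_{i,t}^*(\theta)$. These arguments are
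almost surely $O(t)$, because $Y_t^*$ and $e^{W_t}$ are stationary and integrable. Passing to
$\ell_t$ changes them by $O(t\gamma^t)$. This gives Lemma~\ref{lem:start}. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ahmad, A. and Francq, C. (2016). Poisson QMLE of count time series models.
\emph{J. Time Ser. Anal.} 37, 291--314.
\item Aknouche, A. and Francq, C. (2021). Count and duration time series with equal
conditional stochastic and mean orders. \emph{Econometric Theory} 37, 248--280.
\item Armillotta, M. (2023). Two-stage weighted least squares estimator of multivariate
non-negative observation-driven models. arXiv:2310.13487.
\item Berkes, I., Horv\'ath, L. and Kokoszka, P. (2003). GARCH processes: structure and
estimation. \emph{Bernoulli} 9, 201--227.
\item Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales.
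\emph{Proc. Amer. Math. Soc.} 12, 788--792.
\item Debaly, Z. M. and Truquet, L. (2019). Stationarity and moment properties of some
multivariate count autoregressions. arXiv:1909.11392.
\item Debaly, Z. M. and Truquet, L. (2021). Multivariate time series models for mixed data.
arXiv:2104.01067.
\item Douc, R., Doukhan, P. and Moulines, E. (2013). Ergodicity of observation-driven time
series models and consistency of the maximum likelihood estimator.
\emph{Stochastic Process. Appl.} 123, 2620--2647.
\item Douc, R., Roueff, F. and Sim, T. (2019). Necessary and sufficient conditions for the
identifiability of observation-driven models. arXiv:1904.02893.
\item Doukhan, P., Fokianos, K., St{\o}ve, B. and Tj{\o}stheim, D. (2017). Multivariate count
autoregression. arXiv:1704.02097. All references are to the version of April 2017. A later
version appeared in \emph{Bernoulli} 26 (2020), 471--499.
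\item Fokianos, K. (2021). Multivariate count time series modelling. arXiv:2103.08028.
\item Fokianos, K., Rahbek, A. and Tj{\o}stheim, D. (2009). Poisson autoregression.
\emph{J. Amer. Statist. Assoc.} 104, 1430--1439.
\item Francq, C. and Zako\"{\i}an, J.-M. (2004). Maximum likelihood estimation of pure GARCH
and ARMA-GARCH processes. \emph{Bernoulli} 10, 605--637.
\item Jensen, S. T. and Rahbek, A. (2004). Asymptotic inference for nonstationary GARCH.
\emph{Econometric Theory} 20, 1203--1226.
\item Lee, S., Kim, D. and Kim, B. (2023). Modeling and inference for multivariate time
series of counts based on the INGARCH scheme. \emph{Comput. Statist. Data Anal.} 177, 107579.
\item Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and
service times. \emph{Proc. Cambridge Philos. Soc.} 58, 497--520.
\item Straumann, D. and Mikosch, T. (2006). Quasi-maximum-likelihood estimation in
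conditionally heteroscedastic time series: a stochastic recurrence equations approach.
\emph{Ann. Statist.} 34, 2449--2495.
\item Wu, W. B. and Shao, X. (2004). Limit theorems for iterated random functions.
\emph{J. Appl. Probab.} 41, 425--436.
\end{list}

\end{document}
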